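# Which Voting Rule Gains Most from Local Differential Privacy? Optimal Resilience under Voter Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who deletes voters must first learn whom to delete. Tao, Chen, Xu and Shi measured how much a poll with local differential privacy (LDP) raises this attacker's cost under plurality, and called the ratio PoLDP. What if the voting rule is designed with the noisy poll in mind? We answer this question for two candidates and $n$ voters with independent uniform preferences. For every symmetric mechanism, the largest manipulation cost of a neutral monotone rule is
$$\Theta\Big(\sqrt n+\frac{nh}{\ln(2+\theta^2n)}\Big),$$
where $h$ is the entropy of a preference given its report and $\theta$ is the correlation between the two. Thus any fixed privacy parameter raises the best possible cost from $\Theta(\sqrt n)$ to $\Theta(n/\ln n)$, although it helps plurality only by a constant factor. The gain has a price: among rules whose cost without LDP is at least $a$, the best cost with LDP is $\Theta\big(n/(a\ln(2+n/a^2))\big)$.

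## 1 Introduction

This paper studies the choice of a voting rule when the attacker's knowledge of the voters comes from an LDP poll. The setting is due to Tao et al. [2022]. Each voter publishes one noisy report, the attacker reads the reports and deletes some voters, and the others vote truthfully. Tao et al. fix the rule to be plurality. For two candidates and a fixed privacy parameter, their formula for PoLDP tends to a constant as the race becomes close.

Is this a limitation of LDP or of plurality? Against an attacker who knows every preference, plurality is an optimal rule for close races. An attacker who sees noisy reports has another weakness, since a rule might hide *which voters matter*. We determine how far a public, deterministic rule can exploit this weakness. The model has three parts.

- *Election setting:* There are two candidates, and preferences are independent fair coins. The rule may be any neutral monotone rule. As in district-based elections, it need not be anonymous.
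- *LDP mechanism:* Each voter runs the same mechanism once. We allow every mechanism that treats the candidates symmetrically, including randomized response and Laplace.
- *Attack model:* The attacker knows the rule and all reports. The manipulation cost is the least deletion budget that makes a losing designated candidate a co-winner with a given small probability.

**Our contributions.** Theorem 1 gives the optimal manipulation cost up to constant factors, uniformly over all mechanisms and all $n$. At a fixed privacy parameter $\epsilon$, an optimal rule lists small committees of voters in a public order and follows the first unanimous one. Its cost is $\Theta(n/\ln n)$, against $\Theta(\sqrt n)$ for plurality. Randomized response stops giving more than a constant-factor gain at $\epsilon=\frac12\ln n-O(1)$.

Theorem 2 bounds the *product* of the two costs whose ratio is PoLDP. For every rule and fixed $\epsilon$,
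$$(\text{cost without LDP})\cdot(\text{cost with LDP})\cdot\ln(2+\text{PoLDP})=O(n),$$
and the whole trade-off curve is attained. A rule that greatly outperforms plurality under LDP must therefore be much weaker than plurality if the preferences leak.

**Related works.** Electoral control goes back to Bartholdi et al. [1992], and the work closest to ours is Tao et al. [2022]. Evren and Vepakomma [2024] and Hillebrand et al. [2026] study privacy noise that affects the announced winner. In our setting the noise affects only the attacker's view.

The two extremes of the attacker's knowledge are well studied in collective coin flipping [Ben-Or and Linial, 1985]. An attacker who sees all inputs defeats any rule by altering or hiding about $\sqrt n$ of them [Bar-Joseph and Ben-Or, 1998; Goldwasser et al., 2015; Heilman, 2020]. If a coalition is chosen blindly and may then vote strategically, Ajtai and Linial [1993] tolerate $\Omega(n/\ln^2n)$ members, and Kahn et al. [1988] give the limit $O(n/\ln n)$. Attackers with a noisy view appear in coding theory [Dey et al., 2019]. We know of no earlier work that optimizes the voting rule against them.

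Our committee rule adapts the tribes function of Ben-Or and Linial and the random formulas of Talagrand [1996]. Our attacks use the Margulis–Russo differentiation argument and a version of the junta theorem of Friedgut [1998], which we prove by the method of Falik and Samorodnitsky [2007]. Without its logarithm, the product bound resembles an inequality of Grimmett and Piza [1997] between Hamming distance and threshold steepness.

## 2 Preliminary

**Voting rules.** Voter $i$ has true type $X_i\in\{\pm1\}$, where $+1$ is the designated candidate, and $X$ is uniform on $\{\pm1\}^n$. Deleting a set $S$ turns a profile $x$ into $x^{-S}$, which has zeros on $S$. A *rule* is a map $F:\{-1,0,1\}^n\to\{-1,0,1\}$, where output $0$ is a tie. We require that $F$ is nondecreasing in each coordinate, that $F(-z)=-F(z)$, and that $F\neq0$ on $\{\pm1\}^n$. A map with only the first two properties becomes a rule when voter 1 breaks ties, that is, when it is replaced by $\operatorname{sgn}(2F(z)+z_1)$.

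**Mechanisms.** A symmetric mechanism is described by a finitely supported distribution on $[0,\frac12]$. Voter $i$ draws $p_i$ from it, and draws a sign $N_i$ that equals $-1$ with probability $p_i$. The voter publishes $Y_i=(p_i,R_i)$, where $R_i=X_iN_i$. Any finite mechanism that is symmetric in the candidates can be put in this form by pairing each output with its mirror image. It satisfies $\epsilon$-LDP exactly when $p_i\ge1/(1+e^\epsilon)$ always holds.

Randomized response has $p_i=1/(1+e^\epsilon)$. The Laplace mechanism of Tao et al. has $p_i=e^{-\epsilon/2}/2$. Let $H$ be the binary entropy in nats, and put
$$\theta=\mathbb E[1-2p_i],\qquad h=\mathbb E[H(p_i)].$$
Concavity of $H$ gives $h\ge(1-\theta)\ln2$.

**Analytic tools.** Let $\Delta_iu$ be the value of $u$ with coordinate $i$ set to $+1$, minus its value with coordinate $i$ set to $-1$. Norms and expectations of functions refer to the uniform measure on $\{\pm1\}^n$ unless stated otherwise. Put $I_i(u)=\mathbb E|\Delta_iu|$ and $\mathcal W(u)=\sum_iI_i(u)^2$.

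The operator $T_{J,t}$ averages over resampling each coordinate of $J$ independently with probability $t$. Write $T_t=T_{[n],t}$ and $E_J=T_{J,1}$. These operators increase neither $\|u\|_1$ nor any $I_i(u)$.

**Fact 1** (Keller and Kindler [2013], as stated in Keller et al. [2014, Theorem 1.4]). There are absolute constants $c_1,c_2>0$ such that every $u:\{\pm1\}^n\to[0,1]$ and $t\in(0,1)$ satisfy
$$\mathbb E[u\,T_tu]-(\mathbb Eu)^2\le c_1\mathcal W(u)^{c_2t}.$$

**Fact 2** (Diaconis and Saloff-Coste [1996]). Let $\nu$ be a product measure on $\{\pm1\}^n$ whose $j$-th coordinate takes its less likely value with probability $p_j$. Write $\operatorname{Ent}_\nu(v)=\mathbb E_\nu[v\ln v]-\mathbb E_\nu v\ln\mathbb E_\nu v$. Then
$$\operatorname{Ent}_\nu(u^2)\le\sum_jc(p_j)\,\mathbb E_\nu(\Delta_ju)^2,\qquad c(p)=\frac{p(1-p)}{1-2p}\ln\frac{1-p}p,$$
where $c$ is extended by continuity.

We will use $c(p)\le2H(p)$. For $p\le\frac14$ this follows from $c(p)\le\frac32p\ln\frac1p$, and for $p\ge\frac14$ from $c(p)\le1\le2H(\frac14)$.

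**Fact 3** (Marton [1996]). The uniform distribution on any set of $2^{n-1}$ points of the cube can be coupled with the uniform distribution on the cube at expected Hamming distance at most $\sqrt{(n\ln2)/2}$.

## 3 Formal Definition of the Manipulation Cost

An *attack with budget $k$* uses $Y$ and private coins to choose a set $S$ of at most $k$ voters.

**Definition 1.** The manipulation cost $f(F,\mathcal R,\xi)$ of rule $F$ under mechanism $\mathcal R$ is the least budget of an attack with
$$\Pr[F(X^{-S})\ge0\mid F(X)=-1]\ge\xi.$$
The cost without LDP, $f(F,\xi)$, is the case $p_i\equiv0$. The PoLDP of $F$ is $f(F,\mathcal R,\xi)/f(F,\xi)$.

Deleting everyone forces a tie, so $1\le f(F,\xi)\le f(F,\mathcal R,\xi)\le n$. Throughout, $\xi\in(0,\frac1{100}]$ is fixed. Implied constants depend only on $\xi$ unless stated otherwise. An attack *overturns* the election if $F(X^{-S})\ne F(X)$.

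**Observation 1.** (a) If $k<f(F,\mathcal R,\xi)$, every attack with budget $k$ overturns with probability less than $\xi$. (b) If every attack with budget $k$ overturns with probability less than $\xi/2$, then $f(F,\mathcal R,\xi)>k$.

Both parts use $\Pr[F(X)=-1]=\frac12$. For (a), apply the definition to the attack and to its mirror image, which first negates $R$.

**Observation 2.** Plurality has cost $\Omega(\sqrt n)$ even without LDP. Indeed, overturning it with budget $k$ requires $|\sum_iX_i|\le k$, which has probability at most $(k+1)/\sqrt n$.

## 4 Computing the Optimal Manipulation Cost

**Theorem 1.** For every $n$ and every symmetric mechanism $\mathcal R$,
$$\max_Ff(F,\mathcal R,\xi)=\Theta\Big(\sqrt n+\frac{nh}{\ln(2+\theta^2n)}\Big).$$

We may assume that $n$ is large. The proof has four parts.

- Section 4.1 constructs a rule of cost $\Omega(nh/\ln n)$.
- Section 4.2 constructs a rule for very noisy mechanisms and completes the lower bound.
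- Section 4.3 shows that a resilient rule is close to a function of small influence. This gives the upper bound for $\theta\le\frac12$.
- Section 4.4 uses the reports to locate the voters who matter. This gives the upper bound for $\theta\ge\frac12$.

### 4.1 The Committee Rule

Fix $1\le w\le n/2$, and call the $w$-subsets of voters *committees*. The verdict of a committee is $\sigma\in\{\pm1\}$ if all its members cast the vote $\sigma$, and is $0$ otherwise. Given an order on all committees, the *committee rule* returns the first nonzero verdict. It equals $\operatorname{sgn}\sum_j3^{-j}v_j$, where $v_j$ is the $j$-th verdict, so it is monotone and neutral.

Every $x\in\{\pm1\}^n$ has a first unanimous committee $W(x)$. Deletion cannot create a verdict, so an attack overturns the election only if it deletes a member of $W(X)$.

Let $\mu$ be a distribution on $\{\pm1\}^n$, representing the attacker's belief. A committee $W$ is *hidden at $x$* if it is unanimous at $x$ and $\mu\{x':x'_W=x_W\}\le n^{-2}$. A profile $x$ is *good* if at least half of its unanimous committees are hidden at $x$.

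**Lemma 1.** Fix $\mu$ and choose the order uniformly at random. With probability at least $1-ne^{-2n}$, every voter $i$ satisfies
$$\mu\{x:\ x\text{ is good},\ W(x)\text{ is hidden at }x,\ i\in W(x)\}\le20w/n.$$

*Proof.* We may assume $\kappa:=16w/n\le1$. Generate the order from the first occurrences in a sequence $U_1,U_2,\dots$ of independent uniform committees. Let $\zeta_j$ be the $\mu$-measure of the good profiles at which $U_j$ is hidden and none of $U_1,\dots,U_{j-1}$ is unanimous. Then $\sum_j\zeta_j\le1$. Also $\zeta_j\le\beta:=2/n^2$, because a committee can be unanimous in only two ways.

Fix $i$ and put $\zeta_j'=\zeta_j\mathbf 1[i\in U_j]$. The measure in the lemma is $\sum_j\zeta_j'$.

Consider a good profile whose larger camp has $s\ge n/2$ voters. At most $\binom{s-1}{w-1}=\frac ws\binom sw$ of its unanimous committees contain $i$, and at least $\frac12\binom sw$ are hidden. The ratio of these numbers is at most $4w/n$. Hence
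$$\mathbb E[\zeta_j'\mid U_1,\dots,U_{j-1}]\le\tfrac\kappa4\,\mathbb E[\zeta_j\mid U_1,\dots,U_{j-1}].$$
Since $e^{u-v}\le1+2u-v/2$ for $u,v\in[0,1]$, the process $\exp\big(\sum_{j\le l}(\zeta_j'-\kappa\zeta_j)/\beta\big)$ is a supermartingale. By Fatou's lemma and Markov's inequality,
$$\Pr\Big[\sum_j\zeta_j'>\kappa+4/n\Big]\le e^{-4/(n\beta)}=e^{-2n}.$$
A union bound over $i$ finishes the proof. ∎

**Lemma 2.** Some rule has cost $\Omega(nh/\ln n)$, even if the attacker is also told the exact tally $\Sigma=\sum_iX_i$.

*Proof.* If $h\le n^{-1/2}$, plurality suffices. Otherwise take $w=\lceil A\ln n/h\rceil$ for a large constant $A$. Then $w\le n/2$ for large $n$.

Let $L_i=\ln\frac1{p_i}$ if $N_i=-1$, and $L_i=\ln\frac1{1-p_i}$ otherwise. Thus $e^{-L_i}$ is the probability, given $Y$, of voter $i$'s actual type. The $L_i$ have mean $h$ and are independent of each other and of $X$. The truncation $L_i'=\min\{L_i,\ln n\}$ has mean at least $h-1/(en)\ge h/2$. Using $e^{-v}\le1-v/2$ on $[0,1]$, we get $\mathbb Ee^{-L_i'/\ln n}\le e^{-h/(4\ln n)}$. So for every order,
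$$\Pr\Big[\sum_{i\in W(X)}L_i<4\ln n\Big]\le e^{4-A/4}.$$

Let $\mu$ be the law of $X$ given the view $(Y,\Sigma)$. Except with probability $(n+1)/n^2\le2/n$, the realized tally has probability at least $n^{-2}$ given $Y$. Conditioning on such a tally multiplies probabilities by at most $n^2$. Hence, for every order, $W(X)$ is hidden except with probability $\rho:=e^{4-A/4}+2/n$.

Under a random order, $W(X)$ is uniform among the unanimous committees. Markov's inequality therefore shows that $X$ is good except with probability $2\rho$.

By averaging, some order satisfies the conclusion of Lemma 1 for all views outside a set of probability $ne^{-2n}$. Under this order, an attack with budget $k$ overturns with probability at most
$$3\rho+ne^{-2n}+20wk/n.$$
For large $A$ and $n$, this is below $\xi/2$ whenever $k\le\xi n/(80w)$. Observation 1(b) applies. ∎

### 4.2 The District Rule

When the reports are very noisy, we replace unanimous committees by large districts with a quota.

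**Lemma 3.** If $\theta\le n^{-1/3}$, some rule has cost $\Omega(n/\ln(2+\theta^2n))$.

*Proof.* Choose constants in this order: $K$ large, $\alpha\le\frac1{96}$ small, and $A$ large. Form $D=\lceil A(2+\theta^2n)^2\rceil$ disjoint districts of size $B=\lfloor n/D\rfloor=\Omega(n^{1/3})$. Put
$$\tau=2\sqrt{B\ln D},\qquad\gamma=\alpha B/\tau.$$

*The quota.* Let $M$ be a sum of $B$ fair signs, and let $Q(s)=\Pr[M\ge s]$. For $s\ge0$ in the support of $M$,
$$\frac{\Pr[M=s+2]}{\Pr[M=s]}=\frac{B-s}{B+s+2}\ge1-\frac{2s+2}B.$$
If also $s\le\tau$ and $0\le l\le B/(8\tau)\le\tau/2$, it follows that $\Pr[M=s+2l]/\Pr[M=s]\ge1-2l(s+l)/B\ge\frac12$. Summing over $l$ gives
$$\Pr[M=s]\le(16\tau/B)\,Q(s)\qquad(0\le s\le\tau).\tag{1}$$

Let $q$ be the largest point of the support with $Q(q)\ge K/D$. Then $q\ge0$, and Hoeffding's inequality gives $q\le\tau/\sqrt2$, so $q+4\gamma\le\tau$. For large $n$, (1) yields
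$$Q(q)\le2K/D,\qquad\Pr[q\le M\le q+4\gamma]\le48\alpha\,Q(q).\tag{2}$$

A district returns the verdict $\sigma$ if candidate $\sigma$ leads there by at least $q+2\gamma$ votes. The first nonzero verdict decides, and voter 1 breaks ties. By (2), each district returns a verdict on $X$ with probability at least $K/D$. So some district does, except with probability $e^{-K}$.

*Removing the attacker's information.* The reports can be generated as follows. Voter $i$ is *exposed* with probability $1-2p_i$, in which case $R_i=X_i$. Otherwise $R_i$ is a fresh fair sign. Obtain $\tilde X$ from $X$ by resampling the exposed coordinates. Then $\tilde X$ is uniform and independent of the deleted set $S$.

We have $\theta^2B\ln D\le(\ln D)/\sqrt{AD}\le1/\sqrt A$, so $\gamma\ge12\theta B$ for large $A$. By a Chernoff bound, every district has at most $\gamma/2$ exposed voters, except with probability $D2^{-\gamma/2}=o(1)$. In that case each district's margins under $X$ and $\tilde X$ differ by at most $\gamma$, both before and after deletion.

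*Changing a verdict.* Fix $S$ and a district that loses $k_j$ voters. Let $M$ and $M'$ be its margins under $\tilde X$ before and after deletion. The district can gain or lose the verdict $+1$ only in the following cases.

1. $q\le M\le q+4\gamma$. By (2), this has probability at most $48\alpha Q(q)$.

2. $M<q$ and $M'\ge q+\gamma$. The variables $M'$ and $M-M'$ are independent. Symmetry gives $\Pr[M'\ge q]\le2Q(q)$, and Chebyshev's inequality gives $\Pr[M-M'<-\gamma]\le k_j/(2\gamma^2)$. So this case has probability at most $Q(q)k_j/\gamma^2$.

3. $M>q+4\gamma$ and $M'<q+3\gamma$. Given $M=s$, the sum $M-M'$ has mean $sk_j/B$ and variance at most $k_j$. It must exceed $d:=s-q-3\gamma\ge\max\{\gamma,s\gamma/\tau\}$. If $k_j\le\gamma^2/(2\alpha)$, the mean is at most $d/2$, so this has conditional probability at most $4k_j/\gamma^2$. For larger $k_j$ that bound is trivial. So this case has probability at most $4Q(q)k_j/\gamma^2$.

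Sum over districts and both signs. An attack with budget $k$ overturns with probability at most
$$e^{-K}+o(1)+192K\alpha+\frac{20Kk}{D\gamma^2}.$$
Our choice of constants makes the first three terms total less than $\xi/4$. Since $D\gamma^2\ge\alpha^2n/(8\ln D)$ and $\ln D=O(\ln(2+\theta^2n))$, the lemma follows. ∎

If $\theta>n^{-1/3}$, then $\ln(2+\theta^2n)\ge\frac13\ln n$. So Observation 2 and Lemmas 2 and 3 prove the lower bound in Theorem 1.

### 4.3 From Resilience to Small Influence

Now fix any rule $F$ and put $k=f(F,\mathcal R,\xi)-1$. The upper bound is trivial if $\theta=0$ or $k<2/\xi$, so assume otherwise. A binomial variable with mean at most $k/2$ exceeds $k$ with probability at most $2/k\le\xi$. By Observation 1(a), an attack whose number of deletions is such a variable overturns with probability at most $2\xi$.

Apply this to blind deletion at a rate $t\le k/(2n)$, and let $X'$ be $X$ with the deleted coordinates resampled. The two profiles agree after deletion, so
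$$\Pr[F(X)\ne F(X')]\le4\xi,\qquad\mathbb E[F\,T_tF]\ge1-8\xi.\tag{3}$$

**Lemma 4.** For every $J\subseteq[n]$ there is $g:\{\pm1\}^n\to[-1,1]$ with
$$\|g-F\|_1\le4\xi,\qquad\sum_{i\in J}I_i(g)\le\frac{4|J|}{\theta k}.$$

*Proof.* If $|J|\le k$, take $g(x)=F(x^{-J})$. Otherwise let $\delta=k/(2|J|)$. For $s\in[0,1]$, delete each $i\in J$ independently with probability $\delta(1-sR_i)$, and call the resulting profile $Z$. The number of deletions is binomial with mean $k/2$. Hence $g(x)=\mathbb E[F(Z)\mid X=x]$ satisfies $\|g-F\|_1\le4\xi$.

The coordinates of $Z$ are independent, and $\Pr[Z_i=\pm1]=(1-\delta\pm\delta\theta s)/2$ for $i\in J$. Therefore
$$\frac{d}{ds}\mathbb EF(Z)=\frac{\delta\theta}2\sum_{i\in J}\mathbb E\,\Delta_iF(Z).$$
The mean $\mathbb EF(Z)$ is $0$ at $s=0$ and at most $1$ at $s=1$. So for some $s$ the sum on the right is at most $2/(\delta\theta)=4|J|/(\theta k)$.

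By monotonicity, whatever $x_i$ is, $g(x)$ lies between the values obtained by forcing $Z_i=-1$ and $Z_i=+1$. Thus $I_i(g)\le\mathbb E\,\Delta_iF(Z)$. ∎

From now on, $g$ denotes the function given by Lemma 4 for $J=[n]$, and $I=4n/(\theta k)$.

**Lemma 5.** Let $u:\{\pm1\}^n\to[-1,1]$ and $t\in(0,1)$ satisfy $\|u-F\|_1\le\frac15$ and $\mathbb E[F\,T_tF]\ge\frac45$. Then $\mathcal W(u)\ge e^{-C/t}$ for an absolute constant $C$.

*Proof.* We have $\mathbb E[u\,T_tu]-(\mathbb Eu)^2\ge\frac45-\frac25-\frac1{25}>\frac13$. Apply Fact 1 to $(1+u)/2$. ∎

Let $J$ consist of the $k$ coordinates with the largest $I_i(g)$, and put $u=E_Jg$. The function $F(x^{-J})$ is fixed by $E_J$. In $L^1$ it is within $2\xi$ of $F$ and within $6\xi$ of $g$. Hence $\|u-F\|_1\le8\xi$. With $t=k/(2n)$, inequality (3) and Lemma 5 give
$$e^{-C/t}\le\mathcal W(u)\le\frac{I^2}k=\frac2{\theta^2nt^3}.$$
It follows that $\ln(2+\theta^2n)=O(1/t)$, that is, $k=O(n/\ln(2+\theta^2n))$. For $\theta\le\frac12$ we have $h\ge\frac12\ln2$, so this proves the upper bound in that range.

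### 4.4 Locating the Voters Who Matter

We show that if $k$ is too large, the reports determine the winner. We then show that a winner determined by the reports can be overturned with $O(\sqrt n)$ deletions.

**Lemma 6.** Let $\nu$ be as in Fact 2. Put $\beta_i=H(p_i)\,\mathbb E_\nu|\Delta_ig|$ and $\Gamma=\sum_i\beta_i$. If $J$ consists of the $k$ coordinates with the largest $\beta_i$, then
$$V:=\mathbb E_\nu\big(g-\mathbb E_\nu[g\mid x_J]\big)^2\le8\Gamma/\ln k.$$

*Proof.* All expectations here are under $\nu$, and we may assume $V>0$. Reveal the coordinates one at a time, starting with those in $J$. Let $d_i$ be the martingale difference of $g$ at coordinate $i$. Then $V=\sum_{i\notin J}\mathbb Ed_i^2$. Also
$$\mathbb E|d_i|\le2p_i(1-p_i)\,\mathbb E|\Delta_ig|\le\beta_i,$$
so $\sum_{i\notin J}(\mathbb E|d_i|)^2\le\Gamma^2/k$.

For fixed $j$, the functions $\Delta_jd_i$ are orthogonal and sum to $\Delta_jg$. Since $|\Delta_jg|\le2$, Fact 2 gives $\sum_i\operatorname{Ent}(d_i^2)\le4\Gamma$. Jensen's inequality gives
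$$\operatorname{Ent}(d_i^2)\ge\mathbb Ed_i^2\,\ln\frac{\mathbb Ed_i^2}{(\mathbb E|d_i|)^2}.$$
Summing over $i\notin J$ and using the log-sum inequality, we obtain $V\ln(Vk/\Gamma^2)\le4\Gamma$.

If $V\ge\Gamma^2/\sqrt k$, this proves the lemma. Otherwise $V\le\sqrt V\le\Gamma/k^{1/4}\le4\Gamma/\ln k$. ∎

**Lemma 7.** Every function $\psi(Y)$ with values in $[-1,1]$ satisfies
$$\mathbb E|F(X)-\psi(Y)|\ge1-2\xi-2\sqrt n/k.$$

*Proof.* Let $\hat F(p,R)$ be the sign of $\mathbb E[F(X)\mid p,R]$, replaced by $R_1$ where that expectation vanishes. Put $\varrho=\Pr[\hat F(p,R)\ne F(X)]$. Then
$$\mathbb E|F-\psi|=1-\mathbb E[F\psi]\ge1-\mathbb E[F\hat F]=2\varrho.$$

The function $\hat F$ is odd in $R$, so for each $p$ it splits the cube into equal halves. By Fact 3, the uniform distributions on the halves can be coupled at expected distance at most $2\sqrt n$. Swapping the two points with probability $\frac12$ gives an exchangeable pair $(R,R')$ with uniform marginals and $\hat F(p,R')=-\hat F(p,R)$.

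The actual report vector $R$ is uniform and independent of $(p,N)$. Let the attacker draw $R'$ from this coupling given $(p,R)$, and delete $S=\{i:R_i\ne R_i'\}$ if $|S|\le k$. Define $X_i'=R_i'N_i$. Then $(X,S)$ and $(X',S)$ have the same law, and $X^{-S}=X'^{-S}$. Hence
$$\Pr[F(X)\ne F(X')]\le2\xi+\Pr[|S|>k]\le2\xi+2\sqrt n/k.$$
On the other hand, $F(X)=\hat F(p,R)$ and $F(X')=\hat F(p,R')$ each fail with probability $\varrho$. So the left side is at least $1-2\varrho$. ∎

We can now finish the proof of Theorem 1. Given $Y$, the law of $X$ is a product measure with parameters $p_i$, so Lemma 6 supplies a set $J=J(Y)$. Since $\mathbb E_\nu|\Delta_ig|$ depends only on the other voters' reports, $\mathbb E\Gamma=h\sum_iI_i(g)\le hI$. Thus $G=\mathbb E[g(X)\mid Y,X_J]$ satisfies
$$\mathbb E|g(X)-G|\le\sqrt{8hI/\ln k}.$$

Deleting $J(Y)$ is an attack with budget $k$, so $U=F(X^{-J})$ satisfies $\mathbb E|U-g(X)|\le6\xi$. Given $Y$, the variable $U$ is independent of $X_J$. Therefore $\psi(Y):=\mathbb E[U\mid Y]$ equals $\mathbb E[U\mid Y,X_J]$, and $\mathbb E|G-\psi(Y)|\le6\xi$. Combining these bounds with Lemma 7 gives
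$$1-2\xi-2\sqrt n/k\le\mathbb E|F(X)-\psi(Y)|\le10\xi+\sqrt{8hI/\ln k}.$$

Suppose $k\ge10\sqrt n$. Then the last square root exceeds $\frac12$, so $k\ln k\le128hn/\theta$. Also $\ln(2+\theta^2n)\le2\ln k$. This proves the upper bound for $\theta\ge\frac12$, and Theorem 1 follows. ∎

## 5 Property of PoLDP

### 5.1 Dependence on the Privacy Parameter

Substituting the two standard mechanisms into Theorem 1 gives the following optimal costs, up to constant factors.

| Mechanism | $0\le\epsilon\le1$ | $\epsilon\ge1$ |
|---|---|---|
| Randomized response | $n/\ln(2+\epsilon^2n)$ | $\sqrt n+\epsilon e^{-\epsilon}n/\ln n$ |
| Laplace | $n/\ln(2+\epsilon^2n)$ | $\sqrt n+\epsilon e^{-\epsilon/2}n/\ln n$ |

A linear cost is possible exactly when $\epsilon=O(1/\sqrt n)$. Randomized response beats $\sqrt n$ by a factor tending to infinity exactly when $\frac12\ln n-\epsilon\to\infty$. For Laplace, the condition is $\ln n-\epsilon\to\infty$.

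### 5.2 Dependence on the Cost without LDP

**Theorem 2.**

(i) For every rule and symmetric mechanism, the costs $a=f(F,\xi)$ and $b=f(F,\mathcal R,\xi)$ satisfy
$$\theta\,ab\,\ln(2+\theta b/a)=O(n).$$

(ii) Let $\mathcal R$ be randomized response or Laplace with fixed $\epsilon>0$. There is $c>0$ such that, for $1\le a_0\le c\sqrt n$,
$$\max\{f(F,\mathcal R,\xi):f(F,\xi)\ge a_0\}=\Theta\Big(\frac n{a_0\ln(2+n/a_0^2)}\Big).$$
The constants in (ii) may also depend on $\epsilon$.

By (i) and Observation 2, plurality has PoLDP $O(1/\theta)$. For fixed $\epsilon$, the optimal rules of Theorem 1 must have $a=O(1)$. The largest possible PoLDP is therefore $\Theta(n/\ln n)$.

*Proof of (i).* Keep the notation $k=b-1$, $g$ and $I$ of Section 4.3. The cases excluded there are trivial because $a\le b$.

Let $\mathcal A$ be the set of profiles whose outcome is $+1$ after every deletion of fewer than $a$ voters. By the definition of $a$, the set $\mathcal A\cup-\mathcal A$ has measure at least $1-\xi$. A point of $\mathcal A$ and a point of $-\mathcal A$ differ in at least $a$ coordinates, since deleting those coordinates makes them equal. So, with Hamming distance,
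$$\phi(x)=\min\{1,\ 2\operatorname{dist}(x,-\mathcal A)/a-1\}$$
satisfies $\|\phi-F\|_1\le2\xi$ and $|\Delta_i\phi|\le2/a$.

For any function $v$, we have $\mathbb E[\phi\,(v-T_{\{i\},t}v)]=\frac t4\mathbb E[\Delta_i\phi\,\Delta_iv]$. Telescoping over $i\in J$ gives
$$\mathbb E[\phi\,(v-T_{J,t}v)]\le\frac t{2a}\sum_{i\in J}I_i(v).\tag{4}$$

Put $\omega=I/a$, and note that $\mathbb E[\phi g]\ge1-6\xi$. Apply (4) with $v=g$ and $J=[n]$. The choice $t=1$ gives $\omega/2\ge1-8\xi$, so $\omega\ge1$. The choice $t=t_0:=2\xi/\omega$ gives $\mathbb E[\phi\,T_{t_0}g]\ge1-7\xi$. Hence $\mathbb E[F\,T_{t_0}F]\ge1-13\xi\ge\frac45$.

Now let $J$ consist of the $\min\{n,\lfloor\xi a\theta k\rfloor\}$ coordinates with the largest $I_i(g)$. Let $g'$ be given by Lemma 4 for this $J$. Applying (4) with $v=g'$ and $t=1$ yields $\mathbb E[\phi\,E_Jg']\ge1-8\xi$. Thus
$$\|F-E_Jg'\|_1=1-\mathbb E[F\,E_Jg']\le10\xi.$$
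Since $\|g-g'\|_1\le8\xi$, we get $\|F-E_Jg\|_1\le18\xi\le\frac15$. Lemma 5 now gives
$$e^{-C\omega/(2\xi)}\le\mathcal W(E_Jg)\le\frac{I^2}{\xi a\theta k}=\frac{\omega^2a}{\xi\theta k}.$$
As $\omega\ge1$, this implies $\ln(2+\theta k/a)=O(\omega)=O(n/(\theta ak))$. ∎

*Proof of (ii).* The expression $a\ln(2+\theta b/a)$ increases with $a$. So if $a\ge a_0$, part (i) shows that $P=\theta b/a_0$ satisfies $P\ln(2+P)=O(n/a_0^2)$. Solving for $P$ gives the upper bound.

For the lower bound, let $\eta\in(0,\frac12)$ be the common value of the $p_i$. Let $D$ be the least odd integer that is at least $(16a_0/\xi)^2$, and form $D$ disjoint districts of size $B=\lfloor n/D\rfloor$. If $B$ is below a constant depending on $\eta$, then $a_0=\Theta(\sqrt n)$, and plurality works when $c$ is small. Otherwise $w=\lceil2\ln B/\eta\rceil$ lies in $[1,B/2]$.

We have $(1-\eta)^w\le B^{-2}$. So within a district, for each of its $2^B$ report vectors, every unanimous committee is hidden and every profile is good. Since $2^B\cdot Be^{-2B}<1$, Lemma 1 gives a single order that works for all report vectors. Under this order, each voter belongs to the first unanimous committee with conditional probability at most $20w/B$.

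Run this committee rule in every district, and return the sign of the sum of the results. Before deletion, this is the sign of a sum $M$ of $D$ fair signs. Put $r=\xi\sqrt D/8$. As $D$ is odd, $\Pr[|M|\le r]\le2r/\sqrt D=\xi/4$. When $|M|>r$, overturning the election requires changing more than $r/2\ge a_0$ district results. This shows $f(F,\xi)\ge a_0$.

Under $\mathcal R$, an attack with budget $k$ changes at most $20wk/B$ results in expectation. It therefore overturns with probability at most $\xi/4+40wk/(Br)$. Hence $f(F,\mathcal R,\xi)=\Omega(Br/w)$, which is the claimed bound. ∎

## 6 Discussion

**Knowledge of the tally.** Tao et al. let the attacker know the exact vote shares, whereas Definition 1 reveals only their distribution. Extra knowledge can only lower the cost, and Lemma 2 allows for it. So Theorem 1 also holds with a known tally whenever $\theta>n^{-1/3}$. This covers both standard mechanisms at every fixed $\epsilon>0$.

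**Agreement with plurality.** The new rules are needed only in close races. Suppose $F$ is overturned with probability less than $\xi/4$ by every attack with budget $k$. Use plurality when the margin exceeds $k+2\sqrt{n/\xi}$, and use $F$ otherwise. The combined rule is neutral and monotone, and Chebyshev's inequality shows that its cost exceeds $k$. For fixed $\epsilon$, an optimal rule can thus agree with plurality at all margins above $O(n/\ln n)$.

**Monotonicity.** Neither (3) nor Lemma 7 uses monotonicity. The vector $R$ is $X$ resampled at rate $1-\theta$. Taking $\psi=F(R)$ therefore bounds the cost by $O(\sqrt n+(1-\theta)n)$ for non-monotone rules as well. In particular, they cannot move the threshold $\frac12\ln n$ for randomized response.

## 7 Conclusion

We determined, up to constant factors, the resilience to voter deletion that a symmetric LDP mechanism can give a neutral monotone two-candidate rule. At a fixed privacy parameter, we also determined how much resilience without LDP must be given up in exchange. The committee order is obtained by a probabilistic argument, and the upper bounds assume $\xi\le\frac1{100}$. Explicit orders, larger winning probabilities and more candidates remain open.
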